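\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Observation}{Observation}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\bigOh}{\mathcal{O}}

\begin{document}

\title{Slotted DBP scheduling: self-stabilization with two windows\\
and limits of the initial $k$-sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much the Distance Based Priority (DBP) scheduler can gain from its initial $k$-sequences, and whether it can undo a bad choice by itself. We consider slotted $(m,k)$--firm systems, where the tasks share one period and one job is served per period; the load is $\sum_i m_i/k_i$. We first show that DBP is self-stabilizing if the windows $k_i$ take at most two values, ties are broken by window length and the load is at most~$1$: whatever the initial sequences, no constraint is violated after $\bigOh(k^4)$ slots, $k$ being the largest window. We then show two negative results for the variant in which the longer window wins ties. For $n\ge3$ tasks with $m_i=1$, the load that can be guaranteed is exactly $1/(n-1)$, the same with the best initial sequences as with $1^k$. Lastly, there are feasible five-task systems of arbitrarily small load for which every choice of initial sequences leads to infinitely many violations.
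\end{abstract}

\section{Introduction}

This paper is about periodic tasks with $(m,k)$--firm constraints: in each window of $k$ consecutive jobs of a task, at least $m$ have to succeed, i.e., meet their deadline. The model is due to Hamdaoui and Ramanathan~\cite{HR}, as is the Distance Based Priority (DBP) scheduler. DBP records the last $k$ outcomes of each task, its \emph{$k$-sequence}, and serves the task which is closest to breaking its constraint. At time $0$ these records have to be invented. Goossens~\cite{Goossens} noticed that the choice matters: some systems fail from the customary sequences $1^k$ and never fail from other ones, even from sequences which already break the constraint.

This suggests a question about the power of that choice. \emph{Up to which load can suitable initial sequences rescue DBP, and does DBP find such sequences on its own if we let it run through its first violations?} We study it for \emph{slotted} systems, such as message streams competing for a channel which carries one message per period.

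\paragraph{Related research.}
The closest work is~\cite{Goossens}. Besides the examples just mentioned, it proves that feasible DBP-schedules are eventually periodic and derives an exact test for given initial sequences. The test may simulate a number of hyper-periods which is exponential in the $k_i$, and the selection of the sequences is left open. Sufficient conditions for DBP are given in~\cite{Li}, and Kluge~\cite{Kluge} compares several $(m,k)$--firm schedulers. Mok and Wang~\cite{MokWang} showed that DWCS, another history-based scheduler, can fail at arbitrarily low utilization. We know of no earlier load bound for DBP which allows the best initial sequences, and of no recovery theorem.

Slotted systems with $m_i=1$ are the instances of pinwheel scheduling. They are feasible up to load $5/6$~\cite{Kawamura}, and up to load $1$ if there are only two distinct windows~\cite{Holte}; deciding feasibility is PSPACE-complete~\cite{Fotakis}. These results allow arbitrary schedules. Evenly spaced patterns are standard, both there and for $(m,k)$--firm tasks~\cite{Ramanathan}. Thus the \emph{feasibility} of two-window systems is not new; our subject is the behavior of DBP on them. Lastly, the queue of Section~\ref{sec:queue} resembles a link under window flow control, for which packet clustering was observed in simulations~\cite{Zhang} and stability was studied in fluid models~\cite{Tang}.

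\paragraph{This research.}
We prove three results on slotted systems, whose load is $U=\sum_i m_i/k_i$.
\begin{enumerate}
\item[(i)] Suppose that there are at most two distinct windows, that ties are broken by window length (in either direction) and that $U\le1$. Then DBP stops violating the constraints after $\bigOh(k^4)$ slots, from \emph{any} initial sequences, where $k=\max_i k_i$. For this class we obtain the optimality of DBP under a suitable start, a way to compute that start, and an exact test polynomial in $k$.
\item[(ii)] Suppose that the longer window wins ties. For $n\ge3$ tasks with $m_i=1$, the load up to which suitable initial sequences always exist is exactly $1/(n-1)$. The sequences $1^k$ already achieve it.
\item[(iii)] With the same tie rule and general $m_i$, no positive load can be guaranteed for five tasks, however the initial sequences are chosen.
\end{enumerate}

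\paragraph{Organization.}
The model is fixed in Section~\ref{sec:model}, and Section~\ref{sec:examples} gives small examples. Section~\ref{sec:two} proves (i). Section~\ref{sec:limits} proves (ii) and (iii). Section~\ref{sec:conclusion} lists what remains open.

\section{Definitions and assumptions}\label{sec:model}

A \emph{slotted system} consists of synchronous non-preemptive tasks $\tau_1,\dots,\tau_n$ with a common period $T$. Each job can meet its deadline if it is started on release, but no two jobs of the same period can both do so. The basic case is that of execution times $C_i$ and deadlines $D_i$ with $C_i=D_i=T=1$. As in the examples of~\cite{Goossens}, a job which cannot finish in time is not started. The periods are called \emph{slots} and numbered $0,1,2,\dots$ In each slot one task is \emph{served} and has a \emph{success}, and all the others have a \emph{miss}.

A task is therefore described by its pair $(m_i,k_i)$, where $1\le m_i\le k_i$. We call $k_i$ its \emph{window}. The system is \emph{feasible} if some schedule meets all the constraints, which requires $U=\sum_i m_i/k_i\le1$.

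\begin{Definition}[State, violation]
The \emph{state} at time $t$ lists, for each $\tau_i$, its outcomes in the slots $t-k_i,\dots,t-1$, with $1$ for a success. The state at time $0$ consists of arbitrary binary strings, the \emph{initial sequences}. A task is \emph{in error} if its string has fewer than $m_i$ ones. A \emph{violation} is an error at a time $t\ge1$.
\end{Definition}

The \emph{distance} of a task in error is $0$. Otherwise it is the number of consecutive misses which would put the task in error. If $u$ is the slot of the $m_i$-th most recent success of $\tau_i$, the distance at time $t$ is thus
\begin{equation}\label{eq:distance}
d_i=\max(0,\;u+k_i-t+1).
\end{equation}
In slot $t$, DBP serves a task of least distance. It keeps applying this rule after a violation.

Unless stated otherwise, ties are broken by a fixed order on the tasks. Ties are \emph{broken by window} if that order sorts the tasks by increasing or by decreasing window. We write \emph{LW-DBP} when the longer window wins. By~\eqref{eq:distance}, among tied tasks which are not in error, LW-DBP prefers the one whose success $u$ is the oldest. Notice that every fixed order is an instance of EDF-DBP, which breaks ties by deadline: take $C_i=n$, $D_i=n+i-1$ and $T=2n-1$.

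\begin{Definition}[Margin]
The \emph{margin} of a system with $U\le1$ is the largest integer $\sigma$ such that $0\le\sigma<\min_i k_i$ and $\sum_i m_i/(k_i-\sigma)\le1$.
\end{Definition}

No schedule can keep meeting the constraints if all the windows are shortened by more than $\sigma$.

\section{Transient and permanent violations}\label{sec:examples}

\subsection{A bad start}

\begin{Observation}\label{obs:ones}
For any tie rule, DBP started from the sequences $1^{k_i}$ has a violation on two-task systems of arbitrarily small load.
\end{Observation}

\begin{proof}
Take $\tau_1=(1,K)$ and $\tau_2=(m,k)$ with $K\ge2$, $m=K^2$ and $k=K^3$, so that $U=2/K$. Until it is first served, $\tau_2$ has distance $\max(0,k-m+1-t)$, while $d_1\le K$. Hence $\tau_2$ is not served before slot $k-m-K+1$. Of the $m+K-1$ slots which remain before time $k$, it needs $m$, and $\tau_1$ needs at least $K$.
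\end{proof}

The next example suggests that such violations do not last.

\begin{Example}
Let $\tau_1=(1,2)$ and $\tau_2=(4,8)$, so that $U=1$, and let $\tau_1$ win ties. From $1^2$ and $1^8$, the tasks served in slots $0,1,2,\dots$ are
\[
1\,1\,1\,1\,2\quad 1\,2\,2\,1\,2\quad 1\,1\,2\,1\,2\quad 1\,2\,1\,2\,1\quad\cdots
\]
Task $\tau_1$ is in error at time $8$, and $\tau_2$ at times $6$, $7$, $8$, $9$, $16$ and $18$. The tasks alternate from slot $11$ on, and there is no further violation.
\end{Example}

\subsection{A system without a good start}

\begin{Observation}\label{obs:three}
For $k\ge4$, the system $(1,2)$, $(1,k)$, $(1,k+2)$ is feasible, but DBP has infinitely many violations for any tie rule and any initial sequences.
\end{Observation}

\begin{proof}
Repeating $1\,2\,1\,3$ meets the constraints. Suppose that DBP has no violation after some time. Since $d_1\le2$, the other tasks are then served only at distance $1$ or $2$. So consecutive successes of $\tau_2$ are $k-1$ or $k$ slots apart, and those of $\tau_3$ are $k+1$ or $k+2$ slots apart. Take successes $x>y$ of $\tau_2$ and $\tau_3$ respectively, and repeatedly replace each by the next success of its task. The difference $x-y$ drops by $1$, $2$ or $3$ at each step, so it reaches $\{-1,0,1\}$. The value $0$ is impossible, and $\pm1$ gives $\tau_1$ two consecutive misses.
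\end{proof}

\section{The self-stabilization of DBP with two windows}\label{sec:two}

In this section we show that the situation of Observation~\ref{obs:three} needs three distinct windows. We start with two tasks.

\begin{Theorem}[Two tasks]\label{thm:two}
Consider a slotted system of two tasks with $U\le1$ and margin $\sigma$, where $\tau_1$ wins ties. Let $k=\max(k_1,k_2)$, $e_i=k_i-m_i-\sigma$ and
\[
\Pi=\begin{cases}
k_2-\sigma&\text{if }(e_1-1)e_2\le m_1m_2,\\
k_1-\sigma-1&\text{otherwise.}
\end{cases}
\]
From any initial sequences, after $\bigOh(k^4)$ slots the DBP-schedule repeats every $\Pi$ slots and meets both constraints $(m_i,k_i-\sigma)$.
\end{Theorem}

The least period divides $\Pi$, but it may depend on the start. For instance, for two tasks $(2,4)$, DBP can repeat either $1\,2$ or $1\,1\,2\,2$.

\subsection{Two thresholds}

Each fraction $m_i/(m_i+e_i)$ is less than $1$, so $e_i\ge1$. Clearing denominators in the definition of $\sigma$ gives
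\[
(e_1-1)(e_2-1)<m_1m_2\le e_1e_2 .
\]
We rename the tasks $\tau,\tau'$ and define integers $a,b\ge1$ by
\[
(\tau,\tau',a,b)=\begin{cases}
(\tau_2,\tau_1,e_2,e_1)&\text{if }(e_1-1)e_2\le m_1m_2,\\
(\tau_1,\tau_2,e_1-1,e_2)&\text{otherwise.}
\end{cases}
\]
Let $m$ and $m'$ be the numbers of successes required by $\tau$ and $\tau'$. In both cases $\Pi=m+a$ is at most the window of $\tau$ minus $\sigma$, while $m'+b$ is the window of $\tau'$ minus $\sigma$. Moreover,
\begin{equation}\label{eq:ab}
a(b-1)\le mm'\le ab .
\end{equation}

Let $z_i$ be the number of misses of $\tau_i$ since its $m_i$-th most recent success. Then~\eqref{eq:distance} reads $d_i=\max(0,\sigma+1+e_i-z_i)$. Write $z,z'$ for these numbers for $\tau,\tau'$. For $h\in\{0,1\}$ we have
\begin{align}
z\ge a-h\ \text{ and }\ z'<b-h&\ \Longrightarrow\ \tau\text{ is served},\label{eq:R1}\\
z\le a-h\ \text{ and }\ z'\ge b-h&\ \Longrightarrow\ \tau'\text{ is served}.\label{eq:R2}
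\end{align}
Indeed, if $\tau=\tau_2$ the two hypotheses give $d_2\le\sigma+1+h<d_1$ and $d_1\le\sigma+1+h\le d_2$ respectively. If $\tau=\tau_1$ they give $d_1\le\sigma+2+h\le d_2$ and $d_2\le\sigma+1+h<d_1$.

Consider any assignment of the slots of $\mathbb Z$ to $\tau$ and $\tau'$ in which both occur infinitely often in both directions. Number the successes of each task by $\mathbb Z$, the first one in a non-negative slot having number $0$. Let $A_j$ be the number carried by the first success of $\tau'$ after success $j$ of $\tau$. The sequence $A$ is non-decreasing, and success $j$ of $\tau$ is in slot $q_j=j+A_j$.

Take a time at which the next successes of $\tau'$ and $\tau$ have numbers $i$ and $j$. Then $A_{j-1}\le i\le A_j$, and the coming slot belongs to $\tau$ if and only if $i=A_j$. Furthermore,
\begin{equation}\label{eq:z}
z=i-A_{j-m},\qquad z'\ge c\iff i<A_{j-c}+m'\quad(c\ge0).
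\end{equation}
For $c\ge1$, both sides of the equivalence say that success $j-c$ of $\tau$ comes after success $i-m'$ of $\tau'$. For $c=0$ both sides are true.

This already provides explicit initial sequences.

\begin{Lemma}[A good start]\label{lem:start}
Give the slots $\lfloor j\Pi/m\rfloor$, $j\in\mathbb Z$, to $\tau$ and the other slots to $\tau'$. If the initial sequences are read from the negative slots, then DBP follows this assignment and has no violation.
\end{Lemma}

\begin{proof}
Here $A_j=\lfloor aj/m\rfloor$. So $A_j=A_{j-m}+a$ and, by~\eqref{eq:ab}, $A_{j-b}+m'\le A_j\le A_{j-b+1}+m'$. Assume that DBP has followed the assignment so far. If $i=A_j$, then $z=a$ and $z'<b$ by~\eqref{eq:z}, and $\tau$ is served by~\eqref{eq:R1}. If $i<A_j$, then $z\le a-1$ and $z'\ge b-1$, and $\tau'$ is served by~\eqref{eq:R2}. Finally, $z\le a$ always holds. So does $z'\le b$, because $z'$ grows only when $\tau$ is served, and then by one. Hence no task is ever in error.
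\end{proof}

\subsection{Convergence from an arbitrary state}

We will measure how far $\tau$ is from an even pace by a sequence $H$. The following lemma shows that such a sequence cannot keep oscillating.

\begin{Lemma}\label{lem:rise}
Let $m\ge1$ and $c\ge0$ be integers and let $g>0$. Let $(H_j)_{j\in\mathbb Z}$ take its values in an interval of length $W$, and suppose that for all $j\ge j_0$
\[
\min(H_{j-m}+m,\;H_{j-c}-g)\le H_j\le\max(H_{j-m},\;H_{j-c}-g).
\]
Then $H_j\le H_{j-m}$ for all $j\ge j_0+(W/g+1)(W+m+c)$.
\end{Lemma}

\begin{proof}
Call $j$ a \emph{rise} if $H_j>H_{j-m}$. We claim that for each rise $j\ge j_0+W+m+c$ there is a rise $j'\ge j-c-W$ with $H_{j'}\ge H_j+g$. Applying the claim $\lfloor W/g\rfloor+1$ times would leave the interval of values, so the lemma follows from it.

The upper inequality gives $H_{j-c}\ge H_j+g$. Let $r=\lfloor W/m\rfloor+1$, and suppose that none of the indices $j-c-sm$, $0\le s<r$, is a rise. Then $H_{j-c-sm}\ge H_j+g$ for $0\le s\le r$. The lower inequality at $j-sm\ge j_0$ gives
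\[
H_{j-sm}\ge\min(H_{j-(s+1)m}+m,\;H_j)\qquad(1\le s\le r).
\]
Since $H_{j-m}<H_j$, induction on $s$ yields $H_{j-(s+1)m}\le H_{j-sm}-m<H_j$. Thus $H_{j-m}-H_{j-(r+1)m}\ge rm>W$, a contradiction.

Take therefore the least $s$, $0\le s<r$, for which $j'=j-c-sm$ is a rise. Then $sm\le W$ and $H_{j'}\ge H_{j-c}\ge H_j+g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
From time $k$ on, the state involves only non-negative slots. We may therefore forget the initial sequences and fill the negative slots by repeating a block with $m$ successes of $\tau$ and $a$ successes of $\tau'$. With this past, \eqref{eq:R1} and~\eqref{eq:R2} hold in every slot $t\ge k$. With $h=0$ they show that a task which has just been served $k$ times in a row loses the next slot. Hence some success $j_0$ of $\tau$ directly follows a success of $\tau'$ and has $k<q_{j_0}\le3k$.

\emph{Step 1: a recurrence.} We claim that for $j\ge j_0$ and $h\in\{0,1\}$
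\begin{equation}\label{eq:A}
\min(A_{j-m}+a-h+1,\;A_{j-b+h}+m')\le A_j\le\max(A_{j-m}+a-h,\;A_{j-b+h}+m').
\end{equation}
In slot $q_j$ we have $i=A_j$ and $\tau$ is served, so the hypothesis of~\eqref{eq:R2} fails. By~\eqref{eq:z}, this is the lower bound. If $A_j>A_{j-1}$, then in slot $q_j-1$ we have $i=A_j-1$ and $\tau'$ is served, so the hypothesis of~\eqref{eq:R1} fails. This is the upper bound. If $A_j=A_{j-1}$, then $j>j_0$, and the upper bound follows from the one for $j-1$ because its right side is non-decreasing in $j$.

Put $H_j=mA_j-aj=mq_j-\Pi j$. Put also $g_0=ab-mm'$ and $g_1=mm'-a(b-1)$. These two numbers are non-negative by~\eqref{eq:ab}, and $g_0+g_1=a$. For $h=0$ and $h=1$, \eqref{eq:A} becomes
\begin{align}
\min(H_{j-m}+m,\;H_{j-b}-g_0)&\le H_j\le\max(H_{j-m},\;H_{j-b}-g_0),\label{eq:H0}\\
\min(H_{j-m},\;H_{j-b+1}+g_1)&\le H_j\le\max(H_{j-m}-m,\;H_{j-b+1}+g_1).\label{eq:H1}
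\end{align}

\emph{Step 2: $H$ is bounded.} We have $|H_j|\le ma$ for $j<0$, and $|H_j|\le\Pi q_j\le3k\Pi$ for $0\le j\le j_0$. For $j>j_0$, the term $H_j$ is at most some earlier term by~\eqref{eq:H0}, and at least some earlier term by~\eqref{eq:H1}. (If $b=1$, then $g_1>0$ and \eqref{eq:H1} gives $H_j\ge H_{j-m}$.) So all terms lie in an interval of length $W=6k\Pi$.

\emph{Step 3: $H$ settles.} If $g_0\ge a/2$, apply Lemma~\ref{lem:rise} to $H$ with $c=b$ and $g=g_0$, using~\eqref{eq:H0}. Otherwise apply it to $-H$ with $c=b-1$ and $g=g_1>a/2$, using~\eqref{eq:H1}. In both cases, from an index of order at most $W^2/a$ on, $H$ is monotone along each residue class modulo $m$.

The differences $H_j-H_{j-m}$ are multiples of $m$. From that index on, at most $W/m$ of them are non-zero in each class, hence at most $W$ in all. Within $\bigOh(Wk)$ further indices we thus find $k+1$ consecutive ones, $j_1,\dots,j_1+k$, with $j_1\ge j_0+m$ and $H_j=H_{j-m}$. For these indices $q_j=q_{j-m}+\Pi$. So the states at times $q_{j_1+k}-\Pi$ and $q_{j_1+k}$ coincide, and the schedule repeats every $\Pi$ slots from there on.

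Since $k\le W/a$, we have $j_1+k=\bigOh(W^2/a)$. Using $q_j=(\Pi j+H_j)/m$ and $\Pi\le2am$, we get
\[
q_{j_1+k}=\bigOh\!\left(\frac{\Pi W^2}{am}\right)=\bigOh(W^2)=\bigOh(k^4).
\]

\emph{Step 4: the constraints.} In the periodic part, $\tau$ has exactly $m$ successes in any $\Pi$ consecutive slots. So it meets its shortened constraint, and $z\le a$. By~\eqref{eq:R2}, $\tau$ is then served only when $z'<b$. As $z'$ grows only when $\tau$ is served, we have $z'\le b$ from the next success of $\tau$ on. This means that $\tau'$ has at least $m'$ successes in any $m'+b$ consecutive slots, which is its shortened constraint.
\end{proof}

\subsection{Any number of tasks and exact test}

Call \emph{group} the set of all tasks with a given window $\kappa$. Its \emph{merged task} is $(\mu,\kappa)$, where $\mu$ is the sum of the $m_i$ in the group. The merged task succeeds whenever a member is served.

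\begin{Lemma}[Merging]\label{lem:merge}
At every time $t\ge\kappa$ of a DBP-schedule, the distance of the merged task is the least distance of a member. If it is positive, each member $\tau_i$ owns exactly $m_i$ of the last $\mu$ successes of the group.
\end{Lemma}

\begin{proof}
If the group has fewer than $\mu$ successes in $[t-\kappa,t)$, some member is in error and both distances are $0$. Otherwise let $u\ge t-\kappa$ be the $\mu$-th most recent success of the group. Suppose that a member $\tau_i$ has an $(m_i+1)$-th success in $[u,t)$, in slot $t'$. Its distance at time $t'$ was at least $u+\kappa-t'+1>0$. Some other member $\tau_l$ has fewer than $m_l$ successes in $[u,t)$, so its distance at time $t'$ was smaller than that. This contradicts the rule of DBP. Hence each member has exactly $m_i$ successes in $[u,t)$, and the least distance is $u+\kappa-t+1$.
\end{proof}

\begin{Corollary}[Two windows]\label{cor:windows}
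Consider a slotted system with at most two distinct windows, the largest being $k$, and let ties be broken by window. If $U\le1$, then from any initial sequences DBP meets all the constraints $(m_i,k_i-\sigma)$ after $\bigOh(k^4)$ slots.
\end{Corollary}

\begin{proof}
With two windows, Lemma~\ref{lem:merge} shows that from time $k$ on the two merged tasks are scheduled by DBP, a fixed one of them winning ties. They have the same load and margin as the system. By Theorem~\ref{thm:two}, each meets $(\mu,\kappa-\sigma)$ after $\bigOh(k^4)$ slots. With one window the same holds trivially, as the merged task is always served. The second part of Lemma~\ref{lem:merge} transfers the property to the members.
\end{proof}

For these systems, initial sequences without any violation exist if and only if $U\le1$. To compute them, it suffices to run DBP off-line for $\bigOh(k^4)$ slots and to keep the final state. The corollary also gives an exact test for \emph{given} initial sequences: reject if $U>1$, and otherwise look for a violation in the first $\bigOh(k^4)$ slots. In comparison, the general interval of~\cite{Goossens} has $\prod_i\sum_{j\ge m_i}\binom{k_i}{j}$ slots.

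\section{The limits of the initial $k$-sequences}\label{sec:limits}

We now construct lightly loaded systems on which LW-DBP fails from every start. The mechanism is that a task cannot overtake another one whose window is longer by one. Their successes therefore gather, however well they were spread at time $0$.

\subsection{DBP as a queue}\label{sec:queue}

\begin{Definition}[Steady schedule]
A \emph{steady schedule} is a periodic assignment of the slots of $\mathbb Z$ which obeys LW-DBP in every slot and in which no task is ever in error.
\end{Definition}

As in~\cite{Goossens}, there are finitely many states and each determines the next one. So a system without a steady schedule has infinitely many violations from any initial sequences.

Each system below has one \emph{short} task $S=(1,K)$ with $K\ge2$. The other tasks are \emph{long}, and have distinct windows larger than $K$. If these windows are large enough the system is feasible: give every second slot to $S$, and share the others cyclically, $m_i$ per cycle to $\tau_i$.

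The \emph{nominal period} of a long task $(m,k)$ is $\Lambda=k-K+1$. Consider a success of that task in slot $x$, and let $u$ be the slot of its $m$-th previous success. We call $\rho=u+\Lambda$ the \emph{call time} of the success in slot $x$, and $x-\rho$ its \emph{delay}. A \emph{run} is a maximal sequence of consecutive slots given to long tasks. In a steady schedule a run has at most $K-1$ slots.

\begin{Lemma}\label{lem:queue}
In a steady schedule:
\begin{enumerate}
\item[(a)] a long success with call time $\rho$ lies in the run which directly follows the first slot $\ge\rho-1$ given to $S$;
\item[(b)] long successes occur in order of call time, the larger nominal period coming first in case of equality;
\item[(c)] the delay of a long success in slot $x$ lies in $[0,K-1]$, and exactly one of the slots $\rho-1,\dots,x-1$ belongs to $S$. The delay is thus the number of long successes in these slots.
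\end{enumerate}
\end{Lemma}

\begin{proof}
By~\eqref{eq:distance}, a long task whose next success has call time $\rho$ is at distance $\rho+K-t$ at time $t$. If $S$ was last served in slot $t_0$, it is at distance $t_0+1+K-t$. So the long task has priority over $S$ exactly when $t_0\ge\rho-1$, and the long tasks are ranked among themselves as in (b). Since the call times of each task increase, (a) and (b) follow. The delay is at most $K-1$ because the distance is positive, and the rest of (c) follows from (a).
\end{proof}

\begin{Lemma}[No overtaking]\label{lem:overtake}
Let a long task $(1,k+1)$ and a long task $(m,k)$ belong to the system. In a steady schedule, the second has exactly $m$ successes between any two consecutive successes of the first.
\end{Lemma}

\begin{proof}
Let $x(s)$ and $y(j)$ enumerate their successes, and let $\Lambda$ and $\Lambda-1$ be their nominal periods. The call times of $x(s+1)$ and $y(j+m)$ are $x(s)+\Lambda$ and $y(j)+\Lambda-1$. By Lemma~\ref{lem:queue}(b), $x(s+1)<y(j+m)$ if and only if $x(s)\le y(j)-1$. Hence the index of the first $y(j)$ after $x(s)$ grows by exactly $m$ when $s$ grows by one.
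\end{proof}

\subsection{The exact load bound for $(1,k)$--firm tasks}

\begin{Theorem}[Load bound]\label{thm:bound}
Let $n\ge3$, and consider slotted systems of $n$ tasks with all $m_i=1$.
\begin{enumerate}
\item[(a)] If $U\le1/(n-1)$, then DBP started from the sequences $1^{k_i}$ has no violation, for any tie rule.
\item[(b)] For every $\varepsilon>0$ there is a feasible system with $U<1/(n-1)+\varepsilon$ on which LW-DBP has infinitely many violations from any initial sequences.
\end{enumerate}
\end{Theorem}

For (b), put $K=n-1$ and choose $L\ge5K$ with $L-K$ even. The \emph{chain} consists of $K-1$ long tasks $X_0,\dots,X_{K-2}$ with $m=1$, where $X_j$ has nominal period $L-j$. For $0\le i\le K-2$, we say that the chain is in \emph{formation $i$ with origin $y$} if $X_j$ is served exactly in the slots congruent modulo $L$ to
\[
y+j\quad(j\le i),\qquad y+j+1\quad(j>i).
\]
A formation has two runs separated by one slot of $S$, except formation $K-2$, which has a single run.

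\begin{Lemma}\label{lem:formation}
In every steady schedule of the system made of $S$ and the chain, the chain is in a formation.
\end{Lemma}

\begin{proof}
By Lemma~\ref{lem:overtake}, all chain tasks are served equally often. The mean spacing of the successes of $X_j$ is $L-j$ plus its mean delay. So this mean delay is $d+j$, with $d\ge0$ independent of $j$.

Two successes of one chain task are more than $K$ slots apart. By Lemma~\ref{lem:queue}(c), a delay therefore counts distinct other chain tasks, and is at most $K-2$. Hence $d=0$, and $X_{K-2}$ always has delay $K-2$. It recurs every $L$ slots, each time at the end of a block of $K$ slots which contains $S$ and each chain task exactly once. As the frequencies are equal, the chain has no success outside these blocks.

A chain success preceded by $p$ others in its block has delay at most $p$. The delays in a block thus add up to at most $0+1+\dots+(K-2)$. This is also their mean sum, so the delay always equals $p$. The mean value of $p$ for $X_j$ is then $j$. Consequently $X_0$ is always first, $X_1$ is always second, and so on. Each $X_j$ has constant delay $j$ and recurs every $L$ slots, which gives a formation.
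\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
(a) Every $k_i$ is at least $n$. Suppose that the first violation is at time $t$ and concerns $\tau_i$. Then $t\ge k_i\ge n$. The task $\tau_i$ misses the slots $t-n,\dots,t-1$, and its distance in such a slot $t'$ is $t-t'$. A task $\tau_l$ served in a slot $u\ge t-n$ has afterwards distance at least $u+k_l-t'+1>t-t'$, so it is not served again before $t$. Thus $n$ slots go to distinct tasks among the $n-1$ others, which is impossible.

(b) Add to $S$ and the chain one task $Z$ with $m=1$, whose nominal period is congruent to $2$ modulo $L$ and exceeds $Q+3L$. Here $Q$ is the number of states of the system without $Z$. There are now $K+1=n$ tasks. For large $L$ the system is feasible and $U<1/K+\varepsilon$.

Suppose that it has a steady schedule. Between two successes of $Z$, the other tasks evolve as if $Z$ did not exist, and within $Q$ slots they enter a cycle of error-free states. By Lemma~\ref{lem:formation}, at each call time of $Z$ the chain has been in some formation $i$ for at least $2L$ slots. Shift time so that the origin is $0$ and this call time is $\delta\in[-1,L-2]$. We call $\delta$ the \emph{phase}. The tasks $X_0,\dots,X_i$ are called at time $0$, and $X_{i+1},\dots,X_{K-2}$ at time $1$. Lemma~\ref{lem:queue}(a) and (b) determine what follows, as shown in Table~\ref{table:phases}.

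\begin{table}[ht]
\begin{center}
\begin{tabular}{|l|l|c|c|c|}
\hline
phase & order of service & slot of $Z$ & new origin & new formation\\
\hline
$\delta=-1$ & $Z\,S\,X_0\cdots X_{K-2}$ & $-1$ & $1$ & $K-2$\\
$\delta=0$ & $Z\,X_0\cdots X_i\,S\,X_{i+1}\cdots X_{K-2}$ & $0$ & $1$ & $i$\\
$\delta=1$ & $X_0\cdots X_i\,S\,Z\,X_{i+1}\cdots X_{K-2}$ & $i+2$ & $0$ & $i$\\
$2\le\delta\le i+2$ & $X_0\cdots X_i\,S\,X_{i+1}\cdots X_{K-2}\,Z$ & $K$ & $0$ & $i$\\
$\delta\ge i+3$ & the chain, then $Z$ in a later run & $\max(\delta,K+1)$ & $0$ & $i$\\
\hline
\end{tabular}
\end{center}
\caption{A visit of $Z$ to formation $i$ with origin $0$.\label{table:phases}}
\end{table}

In the row $\delta=1$, the tasks $X_j$ with $j>i$ are served one slot late. Their next call time is $L+2$, which still puts them in the run following slot $L+i+1$. So formation $i$ is restored at once. In the other rows the chain is served directly in the stated formation. Each formation reproduces itself until the next visit, by Lemma~\ref{lem:queue}(a) and (b).

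The next phase is the slot of $Z$, plus $2$, minus the new origin, modulo $L$. A positive phase therefore increases from visit to visit until it reaches $L-1$ or $L$, that is, until the phase is $-1$ or $0$. There are three cases.
\begin{itemize}
\item Phase $0$ with $i=K-2$ produces a run of $K$ slots, which is a violation.
\item Phase $-1$ is followed by phase $0$ with formation $K-2$, which is the first case.
\item Phase $0$ with $i\le K-3$ is followed by the phases $1$ and $i+4$. At the latter, $Z$ is served in slot $K+1$. The next phases are $K+3,K+5,\dots$ Since $L-K$ is even they reach $L-1$, which is the second case.
\end{itemize}
Hence there is no steady schedule.
\end{proof}

\subsection{Five tasks of arbitrarily small load}

Theorem~\ref{thm:bound} leaves a positive bound for each $n$. For general $m_i$, the bound from $1^k$ is zero already for two tasks (Observation~\ref{obs:ones}), but a good start raises it to $1$ (Lemma~\ref{lem:start}). With five tasks, under LW-DBP, it stays at zero.

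\begin{Theorem}[Five tasks]\label{thm:five}
For every $\varepsilon>0$ there is a feasible slotted system of five tasks with $U<\varepsilon$ on which LW-DBP has infinitely many violations from any initial sequences.
\end{Theorem}

\begin{proof}
Fix $K\ge2$ with $1/K<\varepsilon$, and put $v=5K^2$ and $m=5K^3$. A \emph{convoy of period $\Lambda$} consists of a leader $(1,\Lambda+K-1)$ and a follower $(m,\Lambda+K-2)$. Their nominal periods are $\Lambda$ and $\Lambda-1$. Our system consists of $S=(1,K)$, a convoy of period $L$ and a convoy of period $L+v$, where $L$ is sufficiently large in terms of $K$ and $\varepsilon$. It is feasible and $U<\varepsilon$. Suppose that it has a steady schedule. We show that each convoy contracts until it takes at least every second slot of a long stretch, and that the two stretches then collide.

\emph{Step 1: rounds.} By Lemma~\ref{lem:overtake}, the successes of a convoy split into \emph{rounds} $s\in\mathbb Z$,
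\[
x_0(s)<x_1(s)<\dots<x_m(s)<x_0(s+1),
\]
where $x_0(s)$ belongs to the leader. We call each sequence $x_j(\cdot)$ a \emph{track}. By Lemma~\ref{lem:queue}(c),
\begin{equation}\label{eq:steps}
\Lambda-1\le x_j(s)-x_j(s-1)\le\Lambda+K-1,\qquad x_0(s)-x_0(s-1)\ge\Lambda .
\end{equation}
Define the \emph{excess} of round $s$ by
\[
E(s)=\max_{0\le j\le m}\bigl(x_j(s)-x_0(s)-2j\bigr)\ge0 .
\]
The round lies in $[x_0(s),x_0(s)+2m+E(s)]$. Call it \emph{disturbed} if one of its successes is within two slots of a success of the other convoy. We claim that
\begin{equation}\label{eq:excess}
E(s)\le\begin{cases}
E(s-1)+K&\text{always,}\\
\max(0,E(s-1)-1)&\text{if round $s$ is not disturbed.}
\end{cases}
\end{equation}
The first line follows from~\eqref{eq:steps}. For the second, let $j\ge1$. If $x_j(s)>x_{j-1}(s)+2$, the two slots before $x_j(s)$ belong to $S$, so the delay is $0$ by Lemma~\ref{lem:queue}(c). Thus
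\[
x_j(s)\le\max\bigl(x_{j-1}(s)+2,\;x_j(s-1)+\Lambda-1\bigr).
\]
Induction on $j$ gives $x_j(s)-2j\le\max\bigl(x_0(s),\,x_0(s-1)+E(s-1)+\Lambda-1\bigr)$. Since $x_0(s)\ge x_0(s-1)+\Lambda$, the claim follows.

\emph{Step 2: the excess is bounded independently of $L$.} Put $N=(m+1)^2$ and $R=(K+1)N+1$. Let $x$ and $y$ be tracks of different convoys, with $|x(s)-y(s')|\le2$. By~\eqref{eq:steps}, for $1\le p<R$,
\[
2<v-K-2\le|x(s+p)-y(s'+p)|\le R(v+K)+2 .
\]
Consecutive points of $y$ are at least $L-1$ apart. So, for large $L$, no point of $y$ is within two slots of $x(s+p)$. There are $N$ pairs of tracks. Hence at most $N$ of any $R$ consecutive rounds of a convoy are disturbed.

The schedule is periodic, so $E$ attains its maximum, say at $s$. If $E$ were positive in all the rounds $s-R+1,\dots,s$, then \eqref{eq:excess} would give
\[
E(s)\le E(s-R)+KN-(R-N)<E(s-R).
\]
So $E$ vanishes in one of these rounds, and \eqref{eq:excess} gives $E(s)\le KN$.

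\emph{Step 3: the convoys approach with zero excess.} From now on, primes refer to the convoy of period $L+v$. By~\eqref{eq:steps}, $\Delta(s)=x'_0(s)-x_0(s)$ increases from $-\infty$ to $+\infty$ by steps in $[v-K,v+K]$. Consider the rounds with $-L/2\le\Delta(s)<0$. All rounds have length at most $2m+KN$ and $L$ is large, so round $s$ of one convoy can be disturbed only by round $s$ of the other. This requires
\begin{equation}\label{eq:contact}
\Delta(s)\ge-(2m+E'(s)+2).
\end{equation}
For large $L$, more than $KN$ consecutive rounds have $-L/2\le\Delta(s)<-(2m+KN+2)$. They are not disturbed, so both excesses are $0$ in the last of them.

The excesses remain $0$ as long as $\Delta(s)<-(2m+K+2)$. Indeed, if they vanish in round $s-1$, then $E'(s)\le K$ by~\eqref{eq:excess}. So \eqref{eq:contact} fails, and they vanish in round $s$ too. Thus, if $s_1$ is the first round with $\Delta(s_1)\ge-(2m+K+2)$, we have $E(s_1-1)=E'(s_1-1)=0$.

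\emph{Step 4: the collision.} Let $s_2$ be the first round with $\Delta(s_2)\ge0$, so that $\Delta(s_2)<v+K$. Since $3K(v-K)\ge2m+K+2$, we have $s_2\le s_1+3K$. By~\eqref{eq:excess}, both excesses in round $s_2$ are at most $K(3K+1)$. The $2m+2$ successes of the two rounds $s_2$ therefore lie in an interval of at most
\[
2m+K(3K+1)+v+K\le2m+9K^2
\]
slots. At most $9K^2-2$ of these slots belong to $S$, so the interval meets fewer than $9K^2$ runs. Each run has fewer than $K$ slots. Hence $2m+2<9K^3$, which contradicts $2m=10K^3$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For slotted systems with at most two windows and ties broken by window, the initial $k$-sequences affect schedulability only during a transient. Up to full load, DBP reaches by itself a schedule which meets the constraints with the largest possible margin. With three windows this can fail at any load above $1/2$, for every tie rule and every start. When the longer window wins ties, the best initial sequences guarantee no more load than $1^k$ in two settings: the bound is $1/(n-1)$ for $n\ge3$ tasks with $m_i=1$, and it is zero for five general tasks.

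\paragraph{Future work.}
We do not know whether suitable initial sequences guarantee a positive load for three or four general tasks. The proofs of Theorems~\ref{thm:bound}(b) and~\ref{thm:five} use the tie rule in an essential way, and it remains open whether some other rule yields a positive bound independent of $n$. We also have no matching lower bound for the recovery time $\bigOh(k^4)$.

\begin{thebibliography}{11}

\bibitem{Fotakis}
{\sc Fotakis, D., Kanellopoulos, S., Mitropoulos, G., Pagourtzis, A., Papadimitriou, C., Pergaminelis, C., and Tolias, T.}
\newblock Pinwheel scheduling is PSPACE-complete.
\newblock arXiv:2611.34869, 2026.

\bibitem{Goossens}
{\sc Goossens, J.}
\newblock $(m,k)$--firm constraints and DBP scheduling: impact of the initial $k$-sequence and exact schedulability test.
\newblock arXiv:0805.0200, 2008.

\bibitem{HR}
{\sc Hamdaoui, M., and Ramanathan, P.}
\newblock A dynamic priority assignment technique for streams with $(m,k)$--firm deadlines.
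\newblock {\em IEEE Transactions on Computers 44}, 12 (1995), 1443--1451.

\bibitem{Holte}
{\sc Holte, R., Rosier, L., Tulchinsky, I., and Varvel, D.}
\newblock Pinwheel scheduling with two distinct numbers.
\newblock {\em Theoretical Computer Science 100}, 1 (1992), 105--135.

\bibitem{Kawamura}
{\sc Kawamura, A.}
\newblock Proof of the density threshold conjecture for pinwheel scheduling.
\newblock In {\em Symposium on Theory of Computing\/} (2024). See also arXiv:2606.27104.

\bibitem{Kluge}
{\sc Kluge, F.}
\newblock Utility-based scheduling of $(m,k)$--firm real-time tasks: new empirical results.
\newblock {\em Leibniz Transactions on Embedded Systems 4}, 1 (2017).

\bibitem{Li}
{\sc Li, J., Song, Y.~Q., and Simonot-Lion, F.}
\newblock Schedulability analysis for systems under $(m,k)$--firm constraints.
\newblock In {\em Factory Communication Systems\/} (2004), pp.~23--30.

\bibitem{MokWang}
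{\sc Mok, A.~K., and Wang, W.}
\newblock Window-constrained real-time periodic task scheduling.
\newblock In {\em Real-Time Systems Symposium\/} (2001).

\bibitem{Ramanathan}
{\sc Ramanathan, P.}
\newblock Overload management in real-time control applications using $(m,k)$--firm guarantee.
\newblock {\em IEEE Transactions on Parallel and Distributed Systems 10}, 6 (1999), 549--559.

\bibitem{Tang}
{\sc Tang, A., Andrew, L. L.~H., Jacobsson, K., Johansson, K.~H., Hjalmarsson, H., and Low, S.~H.}
\newblock Queue dynamics with window flow control.
\newblock {\em IEEE/ACM Transactions on Networking 18}, 5 (2010).

\bibitem{Zhang}
{\sc Zhang, L., Shenker, S., and Clark, D.~D.}
\newblock Observations on the dynamics of a congestion control algorithm: the effects of two-way traffic.
\newblock In {\em SIGCOMM\/} (1991).

\end{thebibliography}
\end{document}
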